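# Regularity of generative drifting flows: a critical smoothness index and the sharp exponent of the learned generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting model is trained by gradual transport, but what it delivers is a single map. We ask how regular this map is when training has no statistical or optimization error. We study Gaussian drifting at any fixed bandwidth on $\mathbb T^d$, for targets close to the uniform law in $\mathcal C^\beta$. The worst-case uniform error of the density tends to zero if and only if $\beta>(d-1)/2$. Above this index the generator converges to a diffeomorphism whose critical worst-case Hölder exponent is $1+\min\{\beta,\,2\beta-d+1\}$. For $\beta<d-1$, this is below the exponent $1+\beta$ of optimal transport. The loss cannot be repaired by training longer or by reparametrizing time.

## 1 Introduction

Drifting models [2] train a one-step generator by repeatedly moving its outputs along an attraction-repulsion field. In the population limit, the generator is the flow map of this field. Its regularity matters because a network must represent it, and approximation bounds depend on its derivatives.

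Stéphanovitch and Aamari [1] showed that a fixed Gaussian bandwidth makes the population flow logarithmically slow on Hölder classes of targets. They also showed that a continuum of bandwidths gives local exponential convergence in a strong norm. Their obstruction concerns the speed along the training path, and leaves open whether the path itself is well behaved. We therefore ask:

> *Given unlimited time, does fixed-bandwidth drifting learn a generator as smooth as the target allows?*

The answer depends on the dimension, even for nearly uniform targets.

**Theorem 1 (Informal).** *Gaussian drifting loses $(d-1)/2$ derivatives of the density during training. If the target has more derivatives than this, the density converges uniformly, but the final generator retains a trace of the loss. The generator reaches the regularity of optimal transport only from $d-1$ derivatives on.*

### 1.1 The population flow and its generator

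#### 1.1.1 The population version

Equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. Fix a bandwidth $\sigma>0$, and set $s=\sigma^2/2$ and $P=e^{s\Delta}$. After a constant change of time unit, Gaussian drifting toward $\rho$ is
$$
\partial_tq_t=\nabla\cdot(q_t\nabla\psi_t),\qquad \psi_t=\log\frac{Pq_t}{P\rho},\qquad q_0=1. \tag{1}
$$
The solution is global and unique [1, Proposition 3], and it is smooth because the heat kernel is. The *generator* is the flow map
$$
\dot X_t=-\nabla\psi_t(X_t),\qquad X_0=\mathrm{id},\qquad q_t=(X_t)_\#1 .
$$

#### 1.1.2 Notation

We use the Hölder spaces $\mathcal C^\beta$ of [1], so that $\mathcal C^3=C^{2,1}$. Norms of a torus map $X$ refer to the periodic function $X-\mathrm{id}$. For $\beta>0$, set
$$
\mathcal P^\beta_\varepsilon=\{\rho\text{ a probability density}:\|\rho-1\|_{\mathcal C^\beta}\le\varepsilon\},\qquad \kappa=\beta-\frac{d-1}2 .
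$$
The operator $\Lambda=-\Delta P$ has symbol $\lambda(|n|)$, where $\lambda(R)=R^2e^{-sR^2}$. We write $\Pi_R$ for the Fourier projection onto $\{|n|\le R\}$. The smooth cutoff $S_R$ has symbol equal to one on that ball and zero for $|n|\ge2R$. Finally,
$$
\mathbb D=\nabla(-\Delta)^{-1},\qquad \mathbb Q=\nabla\Delta^{-1}\nabla\cdot\,,\qquad \|h\|_{k,L}=\sum_{j\le k}L^{-j}\|D^jh\|_\infty .
$$

### 1.2 Contributions and paper organization

#### 1.2.1 Main results

**Uniform convergence has a sharp threshold.** For small $\varepsilon$, Theorems 2 and 3 give
$$
\sup_{\rho\in\mathcal P^\beta_\varepsilon}\|q_t-\rho\|_\infty\longrightarrow0\quad\Longleftrightarrow\quad\beta>\frac{d-1}2 .
$$
For $d\ge2$ they also identify the rate $(\log t)^{-\kappa/2}$, up to an arbitrarily small loss in the exponent.

**The generator has a sharp exponent.** Above the threshold, Theorems 2 and 4 identify $1+\min\{\beta,2\beta-d+1\}$ as the critical Hölder exponent of $X_\infty$. All these statements concern the full nonlinear equation.

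#### 1.2.2 Related work

The closest work is [1]. It proves lower bounds in relative entropy and Wasserstein distance for (1), using targets that depend on one coordinate. The effects found here require waves arriving from all directions. The linear damping rates are computed in [3] and used for acceleration in [4].

For gradient flows of kernel discrepancies, Chizat, Colombo, Colombo and Fernández-Real [5] prove local polynomial convergence for Riesz kernels. They assume Sobolev regularity above $d/2$. Lin and Rigollet [6] prove global energy decay and weak convergence for smooth kernels when the target is uniform. These results do not give strong convergence of (1). To our knowledge, neither the threshold nor the generator exponent has appeared before.

The number $(d-1)/2$ is Bochner's critical index for spherical Fourier summation [7, 8], and the associated focusing is known as the Pinsky phenomenon [9]. Lemma 3 is a periodic version of weighted inequalities of Hirschman and Rubio de Francia [10]. Lemmas 1 and 2 adapt the Rademacher–Menshov argument and standard arguments for Young equations [11]. It is classical in control theory that oscillating fields move points along their Lie brackets [12]. We use these tools to show that the linear threshold survives the nonlinear transport, and that a bracket determines the regularity of the generator.

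**Organization.** Section 2 treats the threshold and Section 3 the permanent loss. Appendix A develops variation estimates, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## 2 The critical smoothness index

### 2.1 Convergence above the index

**Theorem 2 (Convergence and regularity).** *Let $d\ge1$, $\sigma>0$, $\kappa>0$ and $0<\nu<\kappa$. There are $\varepsilon>0$ and $C<\infty$ such that, for every $\rho\in\mathcal P^\beta_\varepsilon$, the generator converges to a $C^1$ diffeomorphism $X_\infty$ with $(X_\infty)_\#1=\rho$. Moreover, for $t\ge2$:*

*(a)* $\ \|q_t-\rho\|_\infty+\|X_t-X_\infty\|_{C^1}\le C(\log t)^{-(\kappa-\nu)/2}$;

*(b)* $\ \|X_\infty-\mathrm{id}\|_{\mathcal C^{1+\min\{\beta,2\kappa\}-\nu}}\le C$;

*(c)* $\ \mathrm{KL}(q_t\mid\rho)\le C(\log t)^{-\beta}$ *and* $\int_0^\infty\|\nabla\psi_\tau\|_{L^2(q_\tau)}\,d\tau\le C$.

The proof is in Appendix B. Part (c) is a by-product, and its first bound matches [1, Proposition 1]. Its second bound says that the path has finite length. Dividing the drift by its $L^2(q_t)$ norm therefore gives an autonomous rule that reaches the target in finite time, although this says nothing about the number of discrete steps. Such a normalization leaves $X_\infty$ unchanged.

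### 2.2 Spurious peaks

**Theorem 3 (Lower bound in the uniform norm).** *Let $d\ge2$ and $\sigma,\beta>0$. There is $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $t$,*
$$
\sup_{\rho\in\mathcal P^\beta_\varepsilon}\bigl(q_t(0)-\rho(0)\bigr)\ge c\min\bigl\{1,\ \varepsilon(\log t)^{-\kappa/2}\bigr\}.
$$

The proof is in Section C.2. When $\kappa<0$, the height of the peak does not depend on $\varepsilon$. The model then develops a peak of fixed height although it starts arbitrarily close to the target in $\mathcal C^\beta$. As in [1], the hard target depends on $t$.

### 2.3 Fourier intuition

Linearizing at the uniform law gives $q_t-1\approx(I-e^{-t\Lambda})(\rho-1)$. The multiplier $1-e^{-t\lambda(|n|)}$ drops from one to zero near $|n|=K\approx\sqrt{\log t/s}$, across a layer of width only $1/K$. The model is therefore close to the spherical partial sum $\Pi_K\rho$.

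Take a bounded spherical wave of amplitude $K^{-\beta}$ whose frequencies fill a shell of unit width. Its modes can cancel at the centre. Once the inner part of the shell has been learned, the cancellation is broken. The wave then focuses to height $K^{(d-1)/2-\beta}=K^{-\kappa}$.

## 3 A permanent loss of regularity

### 3.1 Sharpness of the generator exponent

**Theorem 4 (A fixed target with an irregular generator).** *Let $d\ge2$, $\sigma>0$ and $\kappa>0$. For every $\varepsilon>0$ there is $\rho\in\mathcal P^\beta_\varepsilon$ for which $X_t$ converges in $C^1$ and*
$$
\sup_{t\ge0}\|q_t\|_{\mathcal C^\gamma}=\infty\quad\text{for all }\gamma>\kappa,\qquad\qquad X_\infty\notin\mathcal C^{1+\gamma}\quad\text{for all }\gamma>2\kappa .
$$

The proof is in Section C.3. The other exponent in Theorem 2(b), namely $1+\beta$, cannot be improved because $\rho=\det DX_\infty^{-1}$. By comparison, the optimal transport map belongs to $\mathcal C^{1+\beta}$ for every noninteger $\beta$, in every dimension [13].

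### 3.2 Fourier intuition

The peak disappears once the whole shell has been learned. Near the focus, the velocity fields applied during that period sum to almost zero, but they need not commute. Their bracket is an incompressible displacement of size $K^{-1-2\kappa}$ at wavelength $1/K$. It is invisible in the density, so the drift does not correct it.

### 3.3 Comparison with multihead drifting

For small $C^{2,1}$ targets, multihead drifting makes $\|\nabla\log(q_t/\rho)\|_{C^{0,1}}$ decay exponentially [1, Theorem 2]. Its velocity is then integrable in $C^{1,1}$ [1, Proposition 5], so its limiting generator is $C^{1,1}$.

Theorem 4 shows that a fixed bandwidth behaves differently on the same class:

- If $d\ge4$, this score norm can be unbounded in time.
- If $d\ge7$, then for every $\gamma>0$ some arbitrarily small target has $X_\infty\notin\mathcal C^{1+\gamma}$.

To obtain these statements, take $\beta=3$ for $d\le6$, and $\beta$ slightly above $(d-1)/2$ for $d\ge7$.

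## 4 Conclusion and future directions

A fixed Gaussian bandwidth limits the regularity of what drifting learns, and the limitation grows with the dimension. Our upper bounds are local and lose an arbitrarily small exponent $\nu$, on a ball whose radius depends on $\nu$. The endpoint exponents remain open.

For $\beta\le(d-1)/2$, we do not know whether a single target can fail to be reached uniformly, or whether the generator can fail to be Lipschitz. Both questions require following the flow when the accumulated focusing is no longer small.

## Appendix A. Variation estimates

Throughout, $0<\delta<1$ and $\alpha=1-\delta$. Constants may depend on $\delta$.

### A.1 Paths and flows

For a path $H$ in a Banach space, let $H_J$ be its increment over an interval $J$, and let $\ell(H)$ be its length. Set
$$
[H]_n=\sup_{t_0\le\dots\le t_n}\Bigl(\|H(t_0)\|^2+\sum_{i=1}^n\|H(t_i)-H(t_{i-1})\|^2\Bigr)^{1/2},\qquad [H]=\sup_n[H]_n .
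$$
For a path of operators, set $[\mathsf K]_n=\sup_{\|h\|\le1}[\mathsf Kh]_n$, and define $[\mathsf K]$ likewise. When $J$ is split in two, $J'$ and $J''$ are its left and right parts.

**Lemma 1 (Products and integrals).** *In Hilbert spaces, for integers $k\ge0$ and $n\ge1$:*

*(i)* $[\mathsf KH]_{2^k}\le2[\mathsf K]_{2^k}\sum_{l=0}^k[H]_{2^l}$;

*(ii)* $[H]\le[H]_{2n}+n^{-1/2}\ell(H)$;

*(iii) for $C^1$ paths, the integral from the left endpoint satisfies* $\bigl[\int\mathsf K\,dG\bigr]\le[\mathsf K^*]\bigl((k+1)[G]+2^{-k/2}\ell(G)\bigr)$.

*Proof.* (i) Write each increment as $\mathsf K_{i+1}(H_{i+1}-H_i)+(\mathsf K_{i+1}-\mathsf K_i)H_i$, for $0\le i<2^k$. The first terms, together with $\mathsf K_0H_0$, contribute at most $[\mathsf K]_{2^k}[H]_{2^k}$.

Let $i_l$ be $i$ rounded down to a multiple of $2^{k-l}$. Then $H_i=H_0+\sum_{l=1}^k(H_{i_l}-H_{i_{l-1}})$. The $l$-th summand is constant on each of $2^l$ blocks, where it equals zero or the increment over the preceding block. Applying the definition of $[\mathsf K]_{2^k}$ on each block bounds its contribution by $[\mathsf K]_{2^k}[H]_{2^l}$. The term $H_0$ contributes at most $[\mathsf K]_{2^k}[H]_1$.

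(ii) The initial value and the $n$ largest increments are controlled by $[H]_{2n}$. Every other increment is at most $\ell(H)/n$, so their squares sum to at most $\ell(H)^2/n$.

(iii) Bisect each interval $I$ of a partition $k$ times, into parts of equal $G$-length. Let $\Sigma_l$ be the left Riemann sum on $I$ at level $l$. Then $\|\Sigma_0\|\le[\mathsf K^*]\|G_I\|$. Pairing with a unit vector and using Cauchy–Schwarz gives
$$
\|\Sigma_{l+1}-\Sigma_l\|=\Bigl\|\sum_J\mathsf K_{J'}G_{J''}\Bigr\|\le[\mathsf K^*]\Bigl(\sum_J\|G_{J''}\|^2\Bigr)^{1/2}.
$$
The same pairing gives $\|\int_I\mathsf K\,dG-\Sigma_k\|\le2^{k/2}[\mathsf K^*]\,2^{-k}\ell(G|_I)$. Take the $\ell^2$ norm over $I$ and sum over the levels. ∎

For a path of vector fields $V$ and $J=[t_1,t_2]$, define
$$
A_J[V]=\int_JD\dot V(t)\,\bigl(V(t)-V(t_1)\bigr)\,dt .
$$

**Lemma 2 (Expansion of the flow).** *Let $k\ge1$, and let $V$ be a $C^1$ path in $C_b^{k+1}(\mathbb R^d;\mathbb R^d)$ with $[V]\le a$ and $\ell(V)\le\ell_0$. Let $Z_J$ be the flow of $\dot V$ over $J$. If $\mu=a^{1-\delta}\ell_0^\delta$ is small in terms of $d,k,\delta$, then*
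$$
\|Z_J-\mathrm{id}-V_J\|_{C^k}\le C\mu^2,\qquad\|Z_J-\mathrm{id}-V_J-A_J[V]\|_\infty\le C\mu^3 .
$$
*Also $\sum_J\|Z_J-\mathrm{id}\|_{C^k}^2\le C\mu^2$ over every partition.*

*Proof.* Let $w(J)$ be $a^{-2}$ times the squared $2$-variation of $V$ on $J$, plus $\ell(V|_J)/\ell_0$. This function is at most $2$, continuous and superadditive [11, Chapter 5]. Hence each $J$ can be split so that $w(J'),w(J'')\le w(J)/2$. Moreover,
$$
\|V_J\|_{C^{k+1}}\le\min\{aw^{1/2},\ell_0w\}\le\mu\,w^{(1+\delta)/2}.
$$
The remainder $R_J=Z_J-\mathrm{id}-V_J$ satisfies
$$
R_J=R_{J'}+R_{J''}\circ Z_{J'}+(V_{J''}\circ Z_{J'}-V_{J''}). \tag{A.1}
$$
We claim that $\|R_J\|_{C^k}\le C_1\mu^2w(J)^{1+\delta}$. For small $w(J)$ this follows from the Gronwall bound $\|R_J\|_{C^k}\le C\ell(V|_J)^2$. Suppose that it holds for $J'$ and $J''$, and that $C_1\mu\le1$. Then (A.1) and the chain rule give
$$
\|R_J\|_{C^k}\le\bigl((2+C\mu)2^{-1-\delta}C_1+C\bigr)\mu^2w(J)^{1+\delta}.
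$$
Choose $C_1$ large and then $\mu$ small. The claim follows by repeatedly doubling the admissible value of $w$. It implies the first and last assertions.

Finally, $A_J=A_{J'}+A_{J''}+DV_{J''}V_{J'}$. By (A.1) and Taylor's formula, $R-A$ is additive under splitting up to an error $C\mu^3w(J)^{3/2}$. The errors at level $l$ total at most $C\mu^32^{-l/2}$. The remaining terms total at most $C\sum_J\ell(V|_J)^2$, which tends to zero. ∎

### A.2 Weighted linear estimates

For $x\in\mathbb T^d$, let $\mathsf H_x\subset L^2$ be the Hilbert space with norm
$$
\|h\|_x^2=\int|h(y)|^2\,\mathrm{dist}(x,y)^{-\alpha}\,dy .
$$
All bounds below are uniform in $x$. We use two classical $A_2$ results [14]. First, $\mathbb Q$ is bounded on $\mathsf H_x$. Second, Fourier projections onto intervals are uniformly bounded on $L^2(\mathbb T,|y|^\alpha dy)$.

We have $\|h\|_x\le C\|h\|_\infty$. For $h$ of mean zero, Sobolev's inequality gives $\|h\|_x\le C\|\nabla h\|_2\le C\|\nabla h\|_x$. Cauchy–Schwarz against the kernel of $S_R$ gives
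$$
|D^jS_Rh(y)|\le C_jR^{\,j+(d-\alpha)/2}\|h\|_x\qquad\text{if }\mathrm{dist}(x,y)\le4/R. \tag{A.2}
$$

**Lemma 3 (Spherical projections).** *The path $R\mapsto\Pi_R$ satisfies $[\Pi]\le C$ on $\mathsf H_x$.*

*Proof.* Take $x=0$, and let $\Pi^j$ project onto disjoint annuli, of which one may be a ball. Since $|y|^\alpha\asymp\sum_i|y_i|^\alpha$, duality reduces the lemma to
$$
\Bigl\|\sum_j\Pi^jg_j\Bigr\|^2\le C\sum_j\|g_j\|^2\qquad\text{in }L^2(|y_i|^\alpha dy).
$$
The equivalence $|y_i|^\alpha\asymp\sum_{l\ge1}l^{-1-\alpha}|e^{ily_i}-1|^2$ shows that, in this space,
$$
\|g\|^2\asymp\sum_{l\ge1}l^{-1-\alpha}\sum_n|\hat g(n+le_i)-\hat g(n)|^2 .
$$
Each pair of frequencies meets at most two annuli. Thus $\|\sum_j\Pi^jg_j\|^2\le C\sum_j\|\Pi^jg_j\|^2$. An annulus meets each line parallel to $e_i$ in at most two intervals. Plancherel in the other variables therefore gives $\|\Pi^jg_j\|\le C\|g_j\|$. ∎

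**Lemma 4 (Variable coefficients).** *Let $\mathcal B$ act on the gradient fields in $\mathsf H_x$, with $\|\mathcal B-I\|$ small in terms of $d,\delta$. Put $\mathcal L=\Lambda\mathcal B$. As paths in $t\ge0$,*
$$
[e^{-t\mathcal L}]_n+[t\mathcal Le^{-t\mathcal L}]_n\le Cn^\delta. \tag{A.3}
$$
*Suppose that $\dot G=\mathcal L(H-G)$ on $[0,T]$, with $G(0)=0$ and $\int_t^T\|\dot H\|^2\le B^2/t$. Then, for $n\ge2$,*
$$
[G]_n\le Cn^{2\delta}[H]+CBn^{-1/2}. \tag{A.4}
$$

*Proof.* For $z=|z|e^{i\theta}$ with $|\theta|\le3\pi/4$,
$$
\Theta(z):=\frac{\Lambda}{z+\Lambda}=\int_0^\infty\mathbf 1_{\{\Lambda>|z|y\}}\frac{e^{i\theta}\,dy}{(e^{i\theta}+y)^2}.
$$
The superlevel sets of $\lambda(|\cdot|)$ are nested annuli. Lemma 3 therefore gives $[\Theta]\le C$ along each ray. By a Neumann series, $\mathsf R(z)=z(z+\mathcal L)^{-1}$ exists, is bounded, and satisfies
$$
\mathsf R=I-\Theta-\Theta(\mathcal B-I)\mathsf R .
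$$
Lemma 1(i) gives $[\mathsf R]_{2^k}\le C+C\|\mathcal B-I\|\sum_{l\le k}[\mathsf R]_{2^l}$. Smallness then yields $[\mathsf R]_{2^k}\le C2^{\delta k}$.

Let $\Gamma$ be the boundary of $\{|\zeta|>1,\ |\arg\zeta|<3\pi/4\}$. Then (A.3) follows from
$$
e^{-t\mathcal L}=\frac1{2\pi i}\int_\Gamma e^\zeta\,\mathsf R(\zeta/t)\frac{d\zeta}\zeta,\qquad \mathsf K(t):=t\mathcal Le^{-t\mathcal L}=-\frac1{2\pi i}\int_\Gamma e^\zeta\,\mathsf R(\zeta/t)\,d\zeta .
$$

Duhamel's formula reads $G(t)=\int_0^1\mathsf K(at)H((1-a)t)\,da/a$. For $a\le1/2$, we have $\|H(t)-H((1-a)t)\|\le B\sqrt{2a}$. With $a_0=n^{-2}$, it follows that
$$
G(t)=(I-e^{-a_0t\mathcal L})H(t)+\int_{a_0}^1\mathsf K(at)H((1-a)t)\frac{da}a+O(B/n).
$$
By Lemma 1(i) and (A.3), the first two terms contribute at most $Cn^\delta(\log n)^2[H]$. The last contributes at most $CBn^{-1/2}$. ∎

## Appendix B. Proof of the convergence theorem

### B.1 Proof strategy

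We divide time into windows on which the active frequency grows from $N$ to $N^{1+\delta}$. On each window, Lemma 4 controls the $2$-variation of the accumulated velocity in $\mathsf H_x$. Estimate (A.2) converts this into a pointwise bound, at a cost of about $(d-1)/2$ derivatives. Lemma 2 then controls the density, and Lemma 1 shows that the nonlinear flux is quadratically small. The time integral of the Lipschitz norm of the velocity is only required to be polynomial in $N$.

### B.2 Framework

Set $u=q-\rho$, $\phi=Pu$, $m=P\rho$ and $U=\mathbb Du$. Then
$$
\nabla\psi=\frac{\nabla\phi-\phi\nabla\log m}{Pq},\qquad\dot U=-\mathbb Q(q\nabla\psi),\qquad\Lambda U=\nabla\phi. \tag{B.1}
$$
In every $C^k$, we have $m-1=O(\varepsilon)$, and $\phi$ is bounded.

Let $\mathcal E=\int u\phi$, and suppose that $\|q-1\|_\infty\le1/4$ on $[0,t']$. Then $q/Pq\ge3/5$. For small $\varepsilon$, (B.1) and Poincaré's inequality give
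$$
\dot{\mathcal E}=-2\int q\nabla\phi\cdot\nabla\psi\le-\|\nabla\phi\|_2^2\le-\mathcal E^2 .
$$
Consequently,
$$
\int_t^{t'}\|\nabla\phi\|_2^2\le\mathcal E(t)\le1/t. \tag{B.2}
$$

Fix an even integer $r\ge16(1+\beta)/\delta$, and put
$$
T(N)=e^{sN^2},\qquad M=N^{1+\delta},\qquad t_0=T(N).
$$
The *window* is $[t_0,T(M)]$. We write $a\preceq b$ for $a\le CN^{c\delta}b$, where **$c$ depends only on $d,\beta$**, while $C$ may also depend on $\sigma,\delta$. Only finitely many such exponents occur. We choose $\delta$ so that every $c\delta$ is much smaller than $\nu$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

Choose $c_0\in(0,1/2)$ so that $\|DX-I\|_\infty\le c_0$ implies $|\det DX^{-1}-1|\le1/4$.

### B.3 Propagation across a window

**Proposition 1.** *There are $\varepsilon>0$ and $N_*$ such that, for all $\rho\in\mathcal P^\beta_\varepsilon$ and $N\ge N_*$,*
$$
\sup_{t\le T(N)}\|DX_t-I\|_{r,N}\le c_0-N^{-\kappa/2},\qquad\sup_x\|U_{T(N)}\|_x\le N^{-1-\beta}. \tag{$H_N$}
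$$
*Estimates (B.3)–(B.11) below hold on each window.*

*Proof.* We prove $(H_N)\Rightarrow(H_M)$ for $N\ge N_*$, with $N_*$ independent of small $\varepsilon$. This suffices. Indeed, $\|\nabla\psi_t\|_{C^k}\le C_k(\|X_t-\mathrm{id}\|_\infty+\varepsilon)$. After decreasing $\varepsilon$, Gronwall's lemma therefore gives $(H_N)$ for $N_*\le N\le N_*^{1+\delta}$.

**Step 1: freezing the coefficient.** Put $b=S_N\rho$. By $(H_N)$, the density $q_{t_0}=\det DX_{t_0}^{-1}$ satisfies $\|q_{t_0}\|_{r,N}\le C$. Hence $(I-S_M)u_{t_0}=O((N/M)^r+M^{-\beta})$. Applying (A.2) to $S_Mu=-\nabla\cdot S_MU$ gives
$$
\|u_{t_0}\|_\infty+\|q_{t_0}-b\|_\infty\preceq N^{-\kappa}. \tag{B.3}
$$
Let $[t_0,t']$ be the largest initial part of the window on which
$$
\mathfrak q:=\sup_y\,[\,q_\cdot(y)-b(y)\,]\le N^{-\kappa/2}.
$$
The left side is continuous in $t'$. We work on this interval until Step 4 shows that it is the whole window. Estimate (B.2) applies there.

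**Step 2: polynomial bounds.** Since $|\hat u(n)|\le2$,
$$
\|(I-\Pi_{2M})\phi\|_{C^k}\le C_ke^{-3sM^2}, \tag{B.4}
$$
and the same holds with $S_{2M}$. Thus $\|\phi\|_{k,M}\le C_k(M^{d/2}\|\nabla\phi\|_2+e^{-3sM^2})$. The window contains $O(M^2)$ dyadic time intervals, so (B.2) gives
$$
\int_t^{t'}\|\phi\|_{k,M}^2\le\frac{C_kM^d}t,\qquad\int_{t_0}^{t'}\|\phi\|_{k,M}\le C_kM^{2+d/2}. \tag{B.5}
$$
Define
$$
\Phi(t)=\int_{t_0}^t\nabla\psi,\qquad G(t)=\int_{t_0}^t\nabla\phi,\qquad\mathcal M\nabla h=\nabla(h/m)\quad\text{for }\textstyle\int h=0 .
$$
Since $\psi=\log(1+\phi/m)$, we have $\|\psi-\phi/m\|_{k,M}\le C_k\|\phi\|_{k,M}^2$. By (B.5), the path $\Phi-\mathcal MG$ has negligible length in every $C^k$. The lengths of $\Phi$ and $G$ in $\|\cdot\|_{k,M}$ are $O(M^{3+d/2})$.

**Step 3: linearization.** Put $\mathcal B=\mathbb Q\,b\,\mathcal M$. Then $\|\mathcal B-I\|\le C\varepsilon$ on the gradient fields in $\mathsf H_x$. Set
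$$
E(t)=\int_{t_0}^t(q-b)\,d\Phi+b(\Phi-\mathcal MG),\qquad g=\mathcal B^{-1}U_{t_0},\qquad H=-\mathcal B^{-1}\mathbb QE .
$$
Integrating (B.1) gives
$$
U=\mathcal B(g+H-G),\qquad\dot G=\mathcal L(g+H-G),\qquad \mathcal L=\Lambda\mathcal B. \tag{B.6}
$$
Write $G=(I-e^{-(t-t_0)\mathcal L})g+G'$, so that $\dot G'=\mathcal L(H-G')$.

In this step, variations are taken in $\mathsf H_x$. Multiplication by $q_t-b$ is a self-adjoint operator path with $[\,\cdot\,]\le\mathfrak q$. Lemma 1(iii), with $k=\lceil\log^2N\rceil$, gives
$$
[H]\le C[E]\preceq\mathfrak q[G]+N^{-2-2\beta}.
$$
By (B.5), estimate (A.4) applies with $B=CM^{1+d/2}$. Both parts of $G$ have length $O(M^{3+d/2})$, because $\|\mathcal Le^{-t\mathcal L}\|\le C/(1+t)$.

Apply Lemma 1(ii) and Lemma 4 with $n=\lceil N^A\rceil$, for a large $A=A(d,\beta)$. We obtain $[G']\preceq[H]+N^{-2-2\beta}$ and $[G]\preceq N^{-1-\beta}+[G']$. Since $\mathfrak q\le N^{-\kappa/2}$, absorption yields
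$$
[G]\preceq N^{-1-\beta},\qquad[E]+[H]+[G']\preceq\mathfrak qN^{-1-\beta}+N^{-2-2\beta}. \tag{B.7}
$$

**Step 4: closing the bootstrap.** Fix $x$. Let $\chi$ be a smooth cutoff equal to one on $B(0,1)$ and supported in $B(0,2)$. Put
$$
V(t,z)=-M\chi(z)\,\Phi(t,x+z/M).
$$
Apply (A.2) to the increments of $G$ and of its mean-zero potential. Together with (B.4) and (B.7), this gives, in $C_b^{r+2}$,
$$
[V]\preceq M^{1+(d-\alpha)/2}N^{-1-\beta}\preceq N^{-\kappa},\qquad\ell(V)\le CM^{4+d/2}.
$$
Lemma 2 applies with $\mu\preceq N^{-\kappa}$. Trajectories starting in $B(0,1/2)$ stay in $B(0,1)$, so they are rescaled true characteristics. Since $x$ is arbitrary, the true flow $Z_J$ over any subinterval satisfies
$$
\begin{aligned}
\|Z_J-\mathrm{id}\|_{r+1,M}+\|\Phi_J\|_{r+1,M}&\preceq N^{-1-\kappa},\\
\|Z_J-\mathrm{id}+\Phi_J\|_\infty&\preceq N^{-1-2\kappa},\\
\|Z_J-\mathrm{id}+\Phi_J-A_J[\Phi]\|_\infty&\preceq N^{-1-3\kappa}.
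\end{aligned}\tag{B.8}
$$
The chain rule gives $\|DX_t-DX_{t_0}\|_{r,M}\preceq N^{-\kappa}$. This is smaller than $N^{-\kappa/2}-M^{-\kappa/2}$. The first part of $(H_M)$ therefore holds up to time $t'$, and $\|q_t\|_{r,M}\le C$.

For $J=[t_1,t_2]$, we have $q_{t_1}=(q_{t_2}\circ Z_J)\det DZ_J$. Hence
$$
|q_{t_2}(x)-q_{t_1}(x)|\le C\bigl(M|Z_J(x)-x|+|DZ_J(x)-I|\bigr).
$$
The last assertion of Lemma 2 and (B.3) give $\mathfrak q\preceq N^{-\kappa}$. This improves the bootstrap assumption, so $t'=T(M)$. The second bound in (B.7) becomes $\preceq N^{-1-\beta-\kappa}$.

**Step 5: the error at the end of the window.** For $L\ge N$, Leibniz's rule shows that $\mathcal B-I$ is also $O(\varepsilon)$ for the norm $\sum_{j\le r}L^{-j}\|D^j\cdot\|_x$. Moreover,
$$
(I-\Pi_R)(-\Delta)^{-r/2}=\int_R^\infty(\Pi_y-\Pi_R)\,ry^{-r-1}dy
$$
has norm $O(R^{-r})$ by Lemma 3. For gradient fields $h$, it follows that
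$$
\|(I-\Pi_R)\mathcal B^{-1}h\|_x\le C\min\{1,(L/R)^r\}\|h\|_{r,L}. \tag{B.9}
$$
Decompose $u_{t_0}=(q_{t_0}-b)-\sum_L(S_L-S_{L/2})\rho$, over $L=2N,4N,\dots$. We have
$$
\|\mathbb D(q_{t_0}-b)\|_{r,N}\le C,\qquad\|\mathbb D(S_L-S_{L/2})\rho\|_{r,L}\le C\varepsilon L^{-1-\beta}.
$$
Summing (B.9) gives
$$
\|(I-\Pi_R)g\|_x\le C\varepsilon R^{-1-\beta}+C(N/R)^r. \tag{B.10}
$$
For $2N\le R\le M$, write $\Pi_{R/2}h=\mathcal L\mathcal B^{-1}\Lambda^{-1}\Pi_{R/2}h$. The operator $\Lambda^{-1}\Pi_{R/2}$ has norm at most $CR^{d/2}e^{sR^2/4}$ on gradient fields. By (A.3),
$$
\|e^{-(T(R)-t_0)\mathcal L}h\|_x\le C\|(I-\Pi_{R/2})h\|_x+Ce^{-sR^2/2}\|h\|_x. \tag{B.11}
$$
Finally, $U=\mathcal B(e^{-(t-t_0)\mathcal L}g+H-G')$. Estimates (B.7), (B.10) and (B.11) give
$$
\|U_{T(M)}\|_x\le C\varepsilon M^{-1-\beta}+CN^{-1-\beta-\kappa+c\delta}\le M^{-1-\beta}.
$$
This proves $(H_M)$. ∎

### B.4 Completion of the proof of Theorem 2

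**Step 1: convergence.** Estimate (B.3) is the density bound in (a). Compose the flows over the successive windows starting at $N_j=N^{(1+\delta)^j}$. The bounds (B.8) are summable in $j$, so $X_t$ converges in $C^1$ at the rate stated in (a). The limit pushes $1$ to $\rho$. It is a diffeomorphism because $\|DX_\infty-I\|_\infty\le c_0$.

Put $Y_N=X_\infty\circ X_{T(N)}^{-1}-\mathrm{id}$. Let $\nabla\Xi_N=-\sum_j\Phi_j$, where $\Phi_j$ is the total increment on window $j$. Then
$$
N\|Y_N\|_\infty+\|DY_N\|_\infty\preceq N^{-\kappa},\qquad\|Y_N-\nabla\Xi_N\|_\infty\preceq N^{-1-2\kappa}. \tag{B.12}
$$
The second bound uses the second line of (B.8). It also uses the fact that composing $\Phi_j$ with the preceding flows changes it by $\preceq\|D\Phi_j\|_\infty N^{-1-\kappa}$.

**Step 2: regularity of the limit.** Write $q=q_{T(N)}$ and $Y=Y_N$. Since $\rho=(\mathrm{id}+Y)_\#q$, we have $q-\rho=\nabla\cdot F$, where
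$$
F=\int_0^1\frac{qY}{\det(I+\theta DY)}\circ(\mathrm{id}+\theta Y)^{-1}\,d\theta .
$$
By (B.3), (B.12) and $\|\nabla q\|_\infty\le CN$, we have $\|F-b\nabla\Xi_N\|_\infty\preceq N^{-1-2\kappa}$. Also,
$$
\mathbb QF=-\mathbb D(q-\rho)=-\mathbb D(q-b)+O(N^{-1-\beta}).
$$
Let $p=d/\delta$. For small $\varepsilon$, a Neumann series inverts $\mathbb Qb$ on gradient fields. The inverse is bounded in $L^p$ and in the norm $\sum_{j\le r}N^{-j}\|D^j\cdot\|_p$. Thus $Y^\circ=-(\mathbb Qb)^{-1}\mathbb D(q-b)$ is bounded in the latter norm, and
$$
\|Y-Y^\circ\|_p\preceq N^{-1-\min\{\beta,2\kappa\}}.
$$
Up to an $L^p$ error of this size, $X_\infty$ equals $X_{T(N)}+Y^\circ\circ X_{T(N)}$. By $(H_N)$, the $r$-th derivatives of this map are $O(N^r)$ in $L^p$. Therefore
$$
\|(I-S_M)(X_\infty-\mathrm{id})\|_p\preceq N^{-1-\min\{\beta,2\kappa\}}
$$
for every large $M$. Passing to $L^\infty$ on each dyadic block costs $M^{d/p}=M^\delta$. The Littlewood–Paley characterization of Hölder spaces gives (b).

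**Step 3: entropy.** At $t=T(M)$, (B.6) and (B.7) give $\|g-G\|_2\le CM^{-1-\beta}$. Using (B.4) and (B.10) above frequency $2M$, we obtain $\|\nabla(g-G)\|_2\le CM^{-\beta}$.

Now $u=-\nabla\cdot\mathcal B(g-G)+\nabla\cdot E$. With $M'=M^{1+\delta}$,
$$
\|\Pi_{M'}u\|_2\le CM^{-\beta}+M'\|E\|_2\le CM^{-\beta}.
$$
The remaining frequencies contribute $O((M/M')^r+M^{-\beta})$. Hence $\mathrm{KL}(q_t\mid\rho)\le\int u^2/\rho\le CM^{-2\beta}$.

**Step 4: length.** On a window, $\int\mathcal E\,dt=\int\langle U,dG\rangle_{L^2}$. Lemma 1(iii) and (B.7) bound this by $\preceq N^{-2-2\beta}$. Summing over windows gives $\int_t^\infty\mathcal E\le C(\log t)^{-1-\beta/2}$.

Put $e_k^2=2^k\mathcal E(2^k)$. By (B.1) and (B.2), the length on $[2^k,2^{k+1}]$ is at most $Ce_k$. Since $\mathcal E$ decreases, $\sum_{k\ge n}e_k^2\le Cn^{-1-\beta/2}$. Thus $\sum_{n\le k<2n}e_k\le Cn^{-\beta/4}$, which is summable over dyadic $n$. ∎

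## Appendix C. Proof of the lower bounds

### C.1 Focusing perturbations

Let $d\ge2$. Let $h$ be the $d$-th derivative of a nonzero real function in $C_c^\infty(-1,1)$, and fix $y_0$ with $h(y_0)>0$. For $K\ge2$, define a real function of mean zero by
$$
\hat f_K(n)=|n|^{1-d}\Bigl(h'(|n|-K)+i\frac{n_1}{|n|}h''(|n|-K)\Bigr).
$$
On $\mathbb R^d$, set
$$
\mathcal J(z)=\int_{S^{d-1}}e^{i\omega\cdot z}d\omega,\qquad W_y=h(y)\mathcal J+h'(y)\partial_1\mathcal J,
$$
$$
A_\infty=\|h'\|_2^2\bigl(\nabla^2\mathcal J\,\nabla\partial_1\mathcal J-\nabla^2\partial_1\mathcal J\,\nabla\mathcal J\bigr).
$$
Since $\Delta\mathcal J=-\mathcal J$, the field $A_\infty$ is divergence free. It is nonzero, because $A_\infty(0)=\|h'\|_2^2(\mathcal J(0)/d)^2e_1$. All its derivatives tend to zero at infinity. Also $W_{y_0}(0)>0$.

**Lemma 5 (Focusing and its bracket).** *We have*
$$
\sum_n|\hat f_K(n)|\le C,\qquad\|f_K\|_\infty\le CK^{-(d-1)/2},\qquad\|f_K\|_{\mathcal C^\beta}\le CK^\kappa .
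$$
*Put $V_K(t)=(I-e^{-t\Lambda})\mathbb Df_K$. As $K\to\infty$, locally uniformly in $z$,*
$$
\bigl((I-e^{-\Lambda/\lambda(K+y)})f_K\bigr)(z/K)\to W_y(z),\qquad K\,A_{[0,\infty)}[V_K](z/K)\to A_\infty(z).
$$

*Proof.* For $F\in C_c^\infty(-1,1)$ and smooth $a$, put $\mathcal J_a(z)=\int a(\omega)e^{i\omega\cdot z}d\omega$. Poisson summation gives
$$
\sum_n|n|^{1-d}F(|n|-K)\,a(n/|n|)\,e^{in\cdot x}=\sum_{k\in\mathbb Z^d}I(x+2\pi k),\qquad I(x)=\int F(y)\,\mathcal J_a((K+y)x)\,dy. \tag{C.1}
$$
By stationary phase [15, §1.2], $\mathcal J_a(z)=\sum_\pm e^{\pm i|z|}a_\pm(z)$ for $|z|\ge1$, with $|D^ja_\pm(z)|\le C_j|z|^{-(d-1)/2-j}$. Integration by parts in $y$ gives $|I(x)|\le CK^{-(d-1)/2}|x|^{-d-1}$ for $|x|\ge1$.

For $|x|\le1$ and $F\in\{h',h''\}$, move $d$ derivatives from $F$ to $\mathcal J_a$. This gives
$$
|I(x)|\le C|x|^d(1+K|x|)^{-(d-1)/2}\le CK^{-(d-1)/2}.
$$
The uniform bound follows, and Bernstein's inequality gives the Hölder bound. The first bound holds because the shell contains $O(K^{d-1})$ lattice points.

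At $x=0$, (C.1) shows that the positive measures $\sum_n|n|^{1-d}\delta_{(|n|-K,\,n/|n|)}$ converge vaguely to $dy\,d\omega$ on $(-1,1)\times S^{d-1}$. The ratio $\lambda(K+y')/\lambda(K+y)$ tends to $\infty$ for $y'<y$ and to $0$ for $y'>y$, uniformly away from the diagonal. This proves the first limit.

For the second, expand the double Fourier sum. A mode of rate $\lambda$ in $D\dot V_K$ and a mode of rate $\lambda'$ in $V_K$ carry the factor
$$
\int_0^\infty\lambda e^{-\lambda t}(1-e^{-\lambda't})\,dt=\frac{\lambda'}{\lambda+\lambda'} .
$$
This factor is bounded and tends to $\mathbf 1_{\{y'<y\}}$. The diagonal is null for the limiting product measure. The limit is therefore $\int\nabla^2\partial_yW_y\,\nabla W_y\,dy$, which equals $A_\infty$ after integration by parts. ∎

### C.2 Proof of Theorem 3

Given a large $t$, choose the large solution $K\asymp\sqrt{\log t}$ of $t\lambda(K+y_0)=1$. Set
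$$
\rho=1+\eta f_K,\qquad\eta=\min\{\eta_*,\,c\varepsilon K^{-\kappa}\},
$$
with $\eta_*$ and $c$ small and independent of $\varepsilon$. Lemma 5 gives $\rho\in\mathcal P^\beta_\varepsilon$.

We use the algebra norms $|v|_a=\sum_ne^{a|n|/K}|\hat v(n)|$, for $0\le a\le2$. They satisfy $|Pv|_2+|\nabla Pv|_2\le C|v|_0$. Work on the maximal initial part of $[0,t]$ on which $|q-1|_0\le c_1$, for a small constant $c_1$.

**Step 1: the velocity.** Put $\mathsf e=q\nabla\psi-\nabla\phi$. By (B.1),
$$
|\nabla\psi|_a\le C|\nabla\phi|_a,\qquad|\mathsf e|_a\le C(|q-1|_a+\eta)|\nabla\phi|_a .
$$
Solving $\dot U=-\Lambda U-\mathbb Q\mathsf e$ mode by mode gives $\int|\nabla\phi|_0\le|U_0|_0+\int|\mathsf e|_0$. Absorbing the last term gives $\int|\nabla\phi|_0\le C\eta/K$.

Frequencies above $2K$ contribute at most $Cte^{-3sK^2}$ to $\int|\nabla\phi|_2$. For large $t$, it follows that
$$
\int|\nabla\phi|_2\le C\eta/K,\qquad\vartheta:=K\int|\nabla\psi|_2\le C\eta .
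$$

**Step 2: the density.** We use the classical Ovsyannikov argument. Define $q^{(0)}=1$ and $q^{(k+1)}=\int_0^{\cdot}\nabla\cdot(q^{(k)}\nabla\psi)$. The inequality $|\nabla\cdot v|_{a-1/k}\le(kK/e)|v|_a$, applied $k$ times, gives
$$
|q^{(k)}|_1\le(k/e)^k\vartheta^k/k!\le\vartheta^k .
$$
The series $\sum_kq^{(k)}$ solves the linear continuity equation with velocity $-\nabla\psi$, so it equals $q$. Thus $|q-1|_1\le C\eta$. This closes the bootstrap if $\eta_*$ is small.

**Step 3: the peak.** Duhamel's formula gives
$$
|u_t+\eta e^{-t\Lambda}f_K|_0\le K\int_0^t|\mathsf e|_1\le C\eta^2 .
$$
Since $f_K(0)\to0$, Lemma 5 yields $u_t(0)=\eta\,(W_{y_0}(0)+o(1)+O(\eta))$. This is at least $\eta W_{y_0}(0)/2$. ∎

### C.3 Proof of Theorem 4

We may decrease $\varepsilon$. Set $K_1=2$, $K_{j+1}=e^{K_j}$ and
$$
\rho=1+\sum_j\eta_jf_{K_j},\qquad\eta_j=c\,\varepsilon\,2^{-j}K_j^{-\kappa}.
$$
For small $c$, this target lies in $\mathcal P^\beta_\varepsilon$. Write $K=K_j$ and $\eta=\eta_j=K^{-\kappa-o(1)}$, and let $j\to\infty$.

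Use the window of Appendix B for which $K=N^{1+\delta/2}$. Put
$$
N_1=N^{1+\delta/4},\qquad t_1=T(N_1),\qquad J=[t_1,T(M)].
$$
For large $j$, we have $b=1+\sum_{i<j}\eta_if_{K_i}$, and the terms with $i>j$ are negligible. By the choice of $r$,
$$
(N/N_1)^r=(N_1/K)^r\le N^{-4-4\beta}.
$$

**Step 1: isolating the shell.** Put
$$
U^f=-\eta\mathbb Df_K,\qquad g^\circ=g-\mathcal B^{-1}U^f,\qquad G^f=(I-e^{-(t-t_0)\mathcal L})\mathcal B^{-1}U^f .
$$
Up to a negligible term, $g^\circ=\mathcal B^{-1}\mathbb D(q_{t_0}-b)$. By (B.9) and (B.11), $\|e^{-(t_1-t_0)\mathcal L}g^\circ\|_x\le CN^{-4-4\beta}$.

Let $\widetilde G=G'-e^{-(t-t_0)\mathcal L}g^\circ$. By (B.7), (A.3) and Lemma 1(ii), on $J$ we have
$$
G=g^\circ+G^f+\widetilde G,\qquad[\widetilde G]\preceq N^{-1-\beta-\kappa}\quad\text{in every }\mathsf H_x. \tag{C.2}
$$
The path $\widetilde G$ has polynomial length. Its derivative is $\Lambda$ applied to a field bounded in $L^2$, so its frequencies above $2M$ have negligible length. By (A.2), at each point of the torus, the $2$-variations of $\mathcal M\widetilde G$ and $M^{-1}D\mathcal M\widetilde G$ are $\preceq N^{-1-2\kappa}$.

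**Step 2: removing the background.** Measure lengths in the algebra norm $\sum_n(1+|n|/K)|\hat v(n)|$. Lemma 5 shows that $\mathcal B-I$ and $\mathcal M-I$ are $O(\varepsilon)$ for this norm.

If $\dot v=\Lambda(w-v)$ and $v(t_0)=0$, solving mode by mode gives $\ell(v)\le\|w(t_0)\|+\ell(w)$. Hence $G^0=-\eta V_K(\cdot-t_0)$ has length $O(\eta/K)$. The difference $v=G^f-G^0$ solves the same equation with $w=-(\mathcal B-I)G^f$. Absorption gives
$$
\ell(\mathcal BG^f-G^0)+\ell(\mathcal MG^f-G^0)\le C\varepsilon\eta/K. \tag{C.3}
$$
The length of $G^0$ outside $J$ is negligible.

**Step 3: the density.** Take $t=t_0+1/\lambda(K+y_0)$, which lies in $J$. By (B.6) and (C.2),
$$
\|\mathbb D(q_t-b)+\mathcal BG^f(t)\|_x\preceq N^{-1-\beta-\kappa}.
$$
Take the divergence and apply (A.2) with $R=M^{1+\delta}$. Above that frequency, use $\|q_t-b\|_{r,M}\le C$. With (C.3) and Lemma 5, we obtain, locally uniformly,
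$$
(q_t-b)(z/K)=\eta\bigl(W_{y_0}(z)+O(\varepsilon)+o(1)\bigr).
$$
Since $\Delta W_{y_0}=-W_{y_0}$, there is $\zeta_1\in C_c^\infty(\mathbb R^d)$ with $\int W_{y_0}\Delta^{r/2}\zeta_1=1$. Pair both sides with $\Delta^{r/2}\zeta_1$. For small $\varepsilon$, the right side gives at least $\eta/2$.

Suppose that $q_t$ were bounded in $\mathcal C^\gamma$, where we may assume $\kappa<\gamma<r$. The left side would give $O(K^{-\gamma}+(N/K)^r)=o(\eta)$. This contradiction proves the first assertion.

**Step 4: the residual displacement.** On $J$, the increments of $\Phi$ are those of
$$
G^0+(\mathcal MG^f-G^0)+\mathcal M\widetilde G,
$$
up to a path of negligible length. In particular, (B.8) gives $\|Z_J-\mathrm{id}\|_\infty\le C\eta/K$.

Expand the quadratic expression $A_J[\Phi]$. By Step 1 and Lemma 1(iii), applied pointwise, the terms containing $\widetilde G$ are $\preceq N^{-1-3\kappa}$. They are therefore $o(\eta^2/K)$. By (C.3), the remaining terms other than $A_J[G^0]$ are $O(\varepsilon\eta^2/K)$. Lemma 5 and the last line of (B.8) give
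$$
(Z_J-\mathrm{id}+\Phi_J)(z/K)=\frac{\eta^2}K\bigl(A_\infty(z)+O(\varepsilon)+o(1)\bigr).
$$

It remains to control the later evolution. Apply (B.12) at frequency $M$, with a second parameter $\delta'\ll\delta$, decreasing $\varepsilon$ accordingly. Since $M=K^{1+\delta/(2+\delta)}$, this gives
$$
\|DY_M\|_\infty=o(\eta),\qquad\|Y_M-\nabla\Xi_M\|_\infty=o(\eta^2/K).
$$
Put $Y=X_\infty\circ X_{t_1}^{-1}-\mathrm{id}=(Z_J-\mathrm{id})+Y_M\circ Z_J$. Then, locally uniformly,
$$
Y(z/K)=(\nabla\Xi_M-\Phi_J)(z/K)+\frac{\eta^2}K\bigl(A_\infty(z)+O(\varepsilon)+o(1)\bigr). \tag{C.4}
$$
The first term on the right is a gradient.

**Step 5: detecting the loss.** There is a divergence-free $\zeta_0\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $\zeta=\Delta^{r/2}\zeta_0$ satisfies $\int A_\infty\cdot\zeta=1$. Otherwise $\Delta^{r/2}A_\infty$ would be both curl free and divergence free, hence harmonic. Decay at infinity and repeated use of Liouville's theorem would then force $A_\infty=0$.

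The field $\zeta$ annihilates gradients. For small $\varepsilon$ and large $j$, (C.4) gives
$$
\int Y(z/K)\cdot\zeta(z)\,dz\ge\frac{\eta^2}{2K}=K^{-1-2\kappa-o(1)}. \tag{C.5}
$$

Suppose that $v=X_\infty-\mathrm{id}$ belongs to $\mathcal C^{1+\gamma}$ for some $\gamma>2\kappa$. We may take $\gamma$ noninteger and smaller than $r-1$. Then
$$
\|v-S_Kv\|_\infty\le CK^{-1-\gamma},\qquad\|D^kS_Kv\|_\infty\le C(1+K^{k-1-\gamma}).
$$
We have $Y=v\circ X_{t_1}^{-1}+X_{t_1}^{-1}-\mathrm{id}$, and $(H_{N_1})$ gives $\|DX_{t_1}^{-1}\|_{r,N_1}\le C$. By the chain rule, $Y$ is within $O(K^{-1-\gamma})$ of a field whose $r$-th derivatives are $O(N_1^r+K^{r-1-\gamma})$. Integrating by parts $r$ times gives
$$
\Bigl|\int Y(z/K)\cdot\zeta(z)\,dz\Bigr|\le CK^{-1-\gamma}+C(N_1/K)^r .
$$
This contradicts (C.5) and proves the second assertion. ∎
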